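# A Short Proof of Finite Convergence for Facial Disjunctive Programs

Claude

*Autonomous unpublished manuscript*

**Summary:**

We consider disjunctive programs in which each constraint is a union of faces of a polytope. Blair proved a convergence theorem for cutting-plane procedures on such programs. He used it to answer a question of Jeroslow: termination can be forced even when an opponent selects, at every step, both the extreme point and the violated disjunction. We prove both results from one counting lemma. For the second we use a new rule, which takes the union of all violated disjunctions and applies it to the earliest relaxation from which it yields a cut. No bound on the number of steps is claimed.

## Introduction

Zero-one programs and bounded linear complementarity problems ask for a point of a polytope that lies, for each of several lists of faces, on some face in the list. They are examples of the facial disjunctive programs of Balas [1]. Let $P=\{x \mid Ax\ge b\}\subseteq\mathbb R^n$ be a nonempty polytope. For $j=1,\dots,t$ let $D_j$ be a nonempty finite index set, and put

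$$E_j=\bigcup_{i\in D_j}\bigl(P\cap\{g_ix\ge e_i\}\bigr),\qquad S=\bigcap_{j=1}^t E_j, \tag{1}$$

where each $P\cap\{g_ix\ge e_i\}$ is a face of $P$. An inequality is *valid* for a set if every point of the set satisfies it.

Balas showed that $\operatorname{conv}(S)$ is reached by convexifying one disjunction after another. Jeroslow [6] reached it by adding single cuts. In his scheme an opponent names an infeasible extreme point of the current polytope $Q$. The algorithm then selects a violated disjunction $E_j$ and removes the point by an inequality valid for $Q\cap E_j$. Jeroslow asked whether termination can still be forced if the opponent names $j$ as well.

Blair [3] showed that it can. He attaches a finite "sharp" system of inequalities to each face of $P$, and proves a convergence theorem by lexicographic descent of a vector of $n+1$ counts. To apply the theorem, he verifies that the sharp system of a certain earlier polytope still separates the current point. He then extends the separating inequality from a face to all of $P$ by a lifting lemma, stated there without proof. We know of no later proof of either result.

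Below, Blair's theorem is a direct instance of a counting lemma, and the vector of counts disappears. The larger saving is in Jeroslow's problem. Our solution needs only the same lemma and the definition of a face. It uses no dimensions, sharp systems or lifting, and it does not pass through the convergence theorem.

Several ingredients are old. Ranking the cuts and deriving new ones from an earlier relaxation goes back to Jeroslow. The device recurs in Balas, Ceria and Cornuéjols [2] and in Chen, Küçükyavuz and Sen [4]; see also Sen and Sherali [7] on convergence for other nonconvex programs. Our counting lemma isolates the induction that underlies the proofs in [3] and [6]. The closest precedent for our rule is a second algorithm in [3], based on linear programs. It applies the union of all faces missing the current point to an earlier polytope, whose index is prescribed by the dimensions of past faces. We add two observations. A union of this kind meets Jeroslow's requirement whichever $j$ is named. And if one takes the *least* index that works, the existence of a cut is immediate and the induction takes a few lines.

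We first prove the lemma and the two results. We then show how linear programs supply the cuts, and return to Blair's example of non-convergence.

## Preliminary Analysis

A *run* starts from $Q_0=P$. At step $k=0,1,\dots$ the opponent names an extreme point $z_k$ of $Q_k$ and an index $j_k$ with $z_k\notin E_{j_k}$. A *cutting-plane procedure* replies, on the basis of the history so far, with an inequality that is valid for $S$ and violated by $z_k$. The next polytope is

$$Q_{k+1}=Q_k\cap\{\alpha_{k+1}x\ge\beta_{k+1}\}. \tag{2}$$

The run ends when the opponent has no move. At that point $Q_k$ contains $S$ and all its extreme points lie in $S$, so $Q_k=\operatorname{conv}(S)$. A procedure is *finitely convergent* if it has no infinite run.

We say that step $k$ *clears* a set $X$ if $X$ meets $Q_k$ but not $Q_{k+1}$.

**Lemma:** *Given a run, let $\mathcal X_0,\mathcal X_1,\dots$ be finite families of sets, and let $h$ be an integer. Suppose each step $k$ has a rank $r_k\in\{0,\dots,h\}$ and an index $m_k\in\{0,\dots,k\}$ such that*

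$$\text{step } k \text{ clears a member of } \mathcal X_{m_k}, \tag{3}$$

$$m_k=0\quad\text{or}\quad r_{m_k-1}<r_k. \tag{4}$$

*Then the run is finite.*

**Proof:** The $Q_k$ decrease, so no set is cleared twice. By (3), only finitely many steps can therefore share a value of $m_k$. Suppose that finitely many steps have rank less than $r$, as is true for $r=0$. By (4), the steps of rank $r$ have only finitely many values of $m_k$ among them, so they too are finite in number. Induction on $r$ completes the proof. Q.E.D.

Informally, the parent of step $k$ is step $m_k-1$, the one that produced $Q_{m_k}$. The steps then form a forest with finitely many roots, finite branching and bounded height.

## The Convergence Theorem

Let $F_k$ be the face of $P$ having $z_k$ in its relative interior, and let $d_k=\dim F_k$. Let $L_k$ be the largest $\ell<k$ with $d_\ell<d_k$, or $-1$ if there is none.

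**Theorem 1 (Blair):** *For each polytope $Q\subseteq P$ and each face $F$ of $P$, let $\Sigma(Q,F)$ be a finite set of inequalities. Suppose a cutting-plane procedure has the following property: at each step with $d_k>0$, some $(\alpha,\beta)\in\Sigma(Q_{L_k+1},F_k)$ satisfies*

$$F_k\cap Q_k\ \supsetneq\ F_k\cap Q_k\cap\{\alpha x\ge\beta\}\ \supseteq\ F_k\cap Q_{k+1}. \tag{5}$$

*Then the procedure is finitely convergent.*

**Proof:** Put $r_k=d_k$ and $m_k=L_k+1$, so that (4) holds. Let $\mathcal X_m$ consist of the sets $\{v\}$, for $v$ an extreme point of $P$, and the sets $F\cap\{\alpha x<\beta\}$, for $F$ a face of $P$ and $(\alpha,\beta)\in\Sigma(Q_m,F)$. If $d_k=0$, step $k$ clears $\{z_k\}$. If $d_k>0$, then (5) says that it clears $F_k\cap\{\alpha x<\beta\}$. Thus (3) holds, and the Lemma applies with $h=n$. Q.E.D.

Conditions (13) and (14) of [3] are part of the definition of a procedure, and (5) is condition (15). Its first inclusion is proper, as Blair's own argument requires; otherwise adding $0x\ge0$ to each $\Sigma(Q,F)$ would make the condition empty. Blair also assumes that the systems are sharp and that each cut retains the points of $Q_k$ on faces of dimension less than $d_k$ (his condition (16)). Those assumptions serve to make a suitable cut available. We have not used them, so Theorem 1 contains his statement.

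## Solution of Jeroslow's Problem

We need a finitely convergent procedure whose cut at step $k$ is always valid for $Q_k\cap E_{j_k}$. For $x\in P$ and nonempty $V\subseteq\{1,\dots,t\}$, define

$$V(x)=\{j\mid x\notin E_j\},\qquad C_m(V)=\operatorname{conv}\Bigl(Q_m\cap\bigcup_{j\in V}E_j\Bigr). \tag{6}$$

As the convex hull of finitely many polytopes, $C_m(V)$ is a polytope, possibly empty. Once $Q_m$ has been formed, fix a finite system $H_m(V)$ of inequalities whose solution set is $C_m(V)$.

**Rule:** *At step $k$ put $V=V(z_k)$. Let $m_k$ be the least $m$ with $z_k\notin C_m(V)$. Add any inequality of $H_{m_k}(V)$ that $z_k$ violates.*

**Theorem 2:** *For every program (1), the Rule is a finitely convergent cutting-plane procedure. Its cut at step $k$ is valid for $Q_k\cap E_j$ for every $j$ with $z_k\notin E_j$, in particular for $j=j_k$.*

**Proof:** Fix a step $k$ and let $V=V(z_k)$. An extreme point of $Q_k$ is not a convex combination of other points of $Q_k$, so $z_k\notin C_k(V)$. Hence $m_k$ exists and is at most $k$. The cut is valid for $C_{m_k}(V)$, which contains $Q_k\cap E_j$ for all $j\in V$. In other words,

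$$x\in Q_k\setminus Q_{k+1}\quad\Longrightarrow\quad V(z_k)\subseteq V(x). \tag{7}$$

Since $V(z_k)$ is nonempty, no point of $S$ is ever removed.

Suppose $m=m_k>0$. By minimality, $z_k$ is a convex combination, with positive weights, of points of $Q_{m-1}\cap\bigcup_{j\in V}E_j$. Since $z_k\notin C_m(V)$, one of these points, say $x$, is not in $Q_m$. We claim that

$$V(z_{m-1})\ \subseteq\ V(x)\ \subsetneq\ V(z_k). \tag{8}$$

The first inclusion is (7) for step $m-1$. The second holds because $x$ has positive weight, so that every face of $P$ containing $z_k$ contains $x$. It is proper because $x\in E_j$ for some $j\in V(z_k)$.

Now put $r_k=|V(z_k)|\le t$, and let $\mathcal X_m$ consist of the sets $\{\alpha x<\beta\}$ with $(\alpha,\beta)$ in one of the finitely many systems $H_m(\cdot)$. The Rule gives (3), and (8) gives (4). By the Lemma the run is finite. Q.E.D.

The procedure constructed in [3] also satisfies Blair's condition (16). To obtain this as well, append every face of $P$ to the list of sets $E_j$ used in (6), leaving $S$ and the opponent's moves unchanged. The same proof applies. Each cut is then valid for $Q_k\cap G$ whenever $G$ is a face missing $z_k$, and this includes every face of dimension less than $d_k$.

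## Obtaining the Cuts from Linear Programs

The systems $H_m(V)$ need not be listed. Write $Q_m=\{x\mid A_mx\ge b_m\}$, where the rows are those of $Ax\ge b$ followed by the first $m$ cuts, and let $N=\bigcup_{j\in V}D_j$. For a point $z$, consider the cut-generating program of Balas [1]:

$$\begin{aligned}
\text{minimize}\quad &\alpha z-\beta\\
\text{subject to}\quad &\alpha=u_iA_m+\lambda_ig_i,\qquad \beta\le u_ib_m+\lambda_ie_i &&(i\in N),\\
&u_i\ge0,\quad\lambda_i\ge0 &&(i\in N),\\
&\textstyle\sum_{i\in N}(u_i\mathbf 1+\lambda_i)\le1 .
\end{aligned} \tag{9}$$

By Farkas' lemma, the feasible pairs $(\alpha,\beta)$ are, up to positive scaling, exactly the inequalities valid for $C_m(V)$. An empty piece $Q_m\cap\{g_ix\ge e_i\}$ causes no exception. Since $P$ is bounded, every $\alpha$ is a nonnegative combination of rows of $A$, and adding a large multiple of a certificate of emptiness then accommodates any $\beta$.

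The feasible region of (9) contains the origin and does not depend on $z$. On it $\beta$ is bounded above and all other variables are bounded. The minimum is therefore attained at an extreme point, and it is negative exactly when $z\notin C_m(V)$. So the pairs $(\alpha,\beta)$ at the extreme points may serve as $H_m(V)$.

Since $C_0(V)\supseteq C_1(V)\supseteq\cdots$, bisection locates $m_k$. Step $k$ thus requires at most $\lceil\log_2(k+1)\rceil+1$ programs of the form (9).

## Blair's Example of Non-Convergence

Blair [3] gives a polytope in $\mathbb R^3$ with two disjunctions, together with an infinite run. In that run each $z_k$ violates exactly one disjunction, and each cut defines a facet of $\operatorname{conv}(Q_k\cap E_{j_k})$. This is the Rule with $m_k$ replaced by $k$, so the current polytope cannot be substituted for the earliest one.

Under the Rule, (8) shows that $m_k=0$ whenever $z_k$ violates only one disjunction, because $V(z_{m_k-1})$ cannot be empty. In the example, all such points are removed by inequalities from two fixed lists, those describing $\operatorname{conv}(E_1)$ and $\operatorname{conv}(E_2)$. Hence only finitely many of them can be named.

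## Concluding Remarks

The Rule tolerates some strengthening. After it selects $(\alpha,\beta)$, one may take for $Q_{k+1}$ any polytope between $C_k(V(z_k))$ and $Q_k\cap\{\alpha x\ge\beta\}$. Both (3) and (7) remain true, and so does the proof of Theorem 2. We make no claim about cuts that go deeper than $C_k(V(z_k))$.

The hypothesis that the disjunctions consist of faces enters the finiteness argument only through the second inclusion in (8). This property of faces is also the basis of Balas's sequential convexification, and of the hereditary property of closures studied by Cornuéjols and Patil [5].

Finally, the forest of steps has at most $t$ levels, but we have not estimated its branching. The Rule is offered as a simple proof of finiteness, with no claim about its speed.
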